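\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\G}{\mathbf G}
\newcommand{\bg}{\boldsymbol\gamma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{Finite-State Truncation of Partially Observable Markov Games\\ without Strategy-Independent Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a partially observable Markov game (POMG), a player's actions may reveal her private information, so that the beliefs of the others depend on her strategy. The finite-memory approximation of infinite-horizon POMGs due to Sang and Maheshwari excludes this effect, and it bounds the gain from a deviation only as evaluated at the start of play. We remove the exclusion and strengthen the guarantee. We construct a finite truncated model whose state holds a window of common information, the prescriptions used during that window, and promised continuation values. The model always has a solution, and every solution lifts to a finite-state profile that is $\varepsilon$-optimal after every personal history. The error is controlled by how fast private beliefs and update kernels forget. It can be made arbitrarily small in mixing games with delayed sharing or with privately observed local states. A variant gives $\varepsilon$-Nash equilibria with no forgetting of common information at all. We also show that sliding windows cannot replace the finite-state controller, and that the belief term in our bounds has the optimal order.
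\end{abstract}

\section{Introduction}

Partially observable Markov games (POMGs) describe players who act repeatedly on a hidden state and who see different things. Each player must estimate the state and also what the others know, from data that grow at every stage. The common-information approach \cite{NGLB} lets the common history select \emph{prescriptions}, which map private information to actions. It turns the POMG into a Markov game when the posterior given the common history is the same under all strategies.

Sang and Maheshwari \cite{SM} use this reduction to approximate a discounted infinite-horizon POMG by a finite game, in which only the last $\ell$ increments of common and private information are kept. Their Theorem~1 states that every Markov equilibrium of that game is an $\varepsilon$-Nash equilibrium of the POMG, with
\begin{equation}\label{eq:SM}
\varepsilon=\frac{2\bar r}{(1-\delta)^2}\Bigl(\max_i f_i+4f+4\delta g_0\Bigr).
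\end{equation}
Here $\bar r$ bounds the rewards and $\delta$ is the discount factor. The numbers $f$, $f_i$ and $g_0$ bound the effect of truncation on the public belief, on the private beliefs and on the law of the next common increment.

The theorem assumes strategy-independent beliefs, and so it excludes signaling. That assumption fails when a player takes a public action on the basis of a type that stays private. It also fails when information is shared with a delay of two or more stages. In such games a belief depends on earlier prescriptions, which were chosen on the basis of earlier windows. A best reply to a window strategy may therefore need a longer window, even if beliefs forget quickly. This leads to the following question.
\begin{quote}
Does forgetting yield a finite approximation of an infinite-horizon POMG when beliefs depend on strategies, and can the approximation be made valid after every history?
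\end{quote}

We show that the answer to both parts is yes. Our main result, Theorem~\ref{thm:main}, assumes neither strategy independence nor stability of the public belief. It needs only that a player's private belief forget the distant past \emph{when the recent prescriptions are held fixed}, and that the update kernel depend weakly on old private information. It gives a finite-state profile that is nearly optimal after every personal history, with an error of the same order as \eqref{eq:SM}. Theorem~\ref{thm:nash} shows that, for the Nash guarantee alone, nothing has to be assumed about forgetting common information.

The kernel condition is the one place where we ask for more than \cite{SM}, since we impose it on private increments as well as common ones. It holds with zero error whenever increments are generated from recent data. To cover the remaining cases of \cite{SM}, we show that under exactly their hypotheses their own equilibrium is also nearly optimal after every history (Proposition~\ref{prop:SM}).

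The analysis has three steps. We first solve an auxiliary game on the infinite tree of common histories (Lemma~\ref{lem:tree}). We then fold the tree into a finite controller, by merging histories that have the same rounded description (Lemma~\ref{lem:fold}). Finally, we show that local inequalities at the states of a controller bound the gain from every deviation.

\subsection{Related Works}

The closest work is \cite{SM}, which extends finite-window approximations of single-agent problems \cite{KY} to games. Liu and Zhang \cite{LZ} compress common information in finite-horizon games, also under strategy independence. Kao and Subramanian \cite{KS} compress both kinds of information in cooperative problems. Jordan and Kamgarpour \cite{JK} use windows in finite-horizon games with decoupled dynamics and local observations, and Yang and Doan \cite{YD} optimize finite-state controllers in potential games. Our results concern general-sum games with coupled dynamics, signaling and an infinite horizon.

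For games with signaling, \cite{OTT,VSA} characterize equilibria that depend on a common belief. Such equilibria need not exist \cite{TST}. Tang, Subramanian and Teneketzis \cite{TST} prove existence of finite-horizon sequential equilibria based on mutually sufficient information. Our coefficient $\theta_i$ measures the failure of a condition of that kind, and Lemma~\ref{lem:tree} adapts their fixed-point argument. Existence of finite-horizon equilibria under delayed sharing is studied in \cite{DS}. These works do not give finite-state approximations over an infinite horizon.

Several ingredients are classical. Promised values and self-generation are due to Abreu, Pearce and Stacchetti \cite{APS}, and Cole and Kocherlakota \cite{CK} combined them with beliefs. Merging histories with nearby continuation payoffs is the method of Kalai and Stanford \cite{KaS} for repeated games with perfect monitoring. Recent prescriptions serve as a state for delayed-sharing teams in \cite{NMT}. Our error propagation is in the style of approximate information states \cite{SSSM}. The additional difficulty here is that merging histories changes the strategies, and hence changes the posteriors against which those strategies must be optimal.

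\section{Preliminaries}

For vectors on a countable set, $\|\mu-\nu\|$ denotes half the $\ell_1$ distance. Thus $|\sum(\mu-\nu)F|\le 2\|F\|_\infty\|\mu-\nu\|$, and Markov kernels do not increase this distance.

\subsection{Partially Observable Markov Game}

There are $n$ players, a finite state set $\cS$, and finite action sets $\cA_i$. At stage $t\ge0$ all players receive a common increment $y_t\in\cY$, and player $i$ receives a private increment $p^+_{i,t}$. All increments lie in finite sets. The common and private histories are $c_t=(y_0,\dots,y_t)$ and $p_{i,t}=(p^+_{i,0},\dots,p^+_{i,t})$. The triple $(s_0,y_0,p_0^+)$ has a given law. After the joint action $a_t$,
\[
(s_{t+1},y_{t+1},p^+_{t+1})\sim K(\cdot\mid s_t,p_t,a_t).
\]
The model of \cite{SM} is the case in which $K$ is composed of a transition kernel, an emission kernel and conditionally independent update kernels.

Player $i$ maximizes $V_i=\E\sum_{t\ge 0}\delta^t r_i(s_t,a_t)$, where $|r_i|\le\bar r$ and $0\le\delta<1$. We put
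\[
R=\frac{\bar r}{1-\delta},\qquad M=\sum_i|\cA_i|,
\]
and assume $M\ge2$. A strategy $\pi_i$ maps each \emph{personal history} $h_i=(c_t,p_{i,t},a_{i,0},\dots,a_{i,t-1})$ to a mixed action. A deviating player may thus use everything she has seen and done. A personal history is \emph{feasible} if it has positive probability when all players choose uniformly.

If the other players give positive probability to all actions, Bayes' rule determines a posterior at every feasible $h_i$, and this posterior does not depend on $\pi_i$. Let $V_i(\pi\mid h_i)$ be the expected payoff from $h_i$ on, discounted to the stage of $h_i$.

\begin{definition}
The \emph{Nash gap} of player $i$ at $\pi$ is $\sup_{\pi_i'}V_i(\pi_i',\pi_{-i})-V_i(\pi)$. Her \emph{sequential gap} is
\[
\sup_{h_i\text{ feasible}}\ \sup_{\pi_i'}\ \bigl[V_i(\pi_i',\pi_{-i}\mid h_i)-V_i(\pi\mid h_i)\bigr].
\]
A profile is an $\varepsilon$-Nash (respectively $\varepsilon$-sequential) equilibrium if all these gaps are at most $\varepsilon$.
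\end{definition}

The second notion is the analogue of contemporaneous perfection \cite{MPS}, and it implies the first. For the Nash gap, cutting play after $T$ stages costs at most $2R\delta^T$ in any game. This shortcut says nothing about the sequential gap.

\subsection{Private Windows and Prescriptions}

Fix lengths $m=(m_1,\dots,m_n)$ with $m_i\ge1$. The \emph{private window} $z_{i,t}\in\cZ_i$ consists of the last $m_i$ private increments of player $i$, or of all of them if there are fewer. Put $\cX=\cS\times\prod_i\cZ_i$ and $x_t=(s_t,z_t)$, and write $z_i(x)$ for the $i$th window in $x$.

Fix a kernel $\tilde K:\cX\times\cA\to\Delta(\cY\times\cX)$. The standard choice evaluates $K$ at the windows and then shifts them. Its error is
\begin{equation}\label{eq:g}
g=\sup_{t,s_t,p_t,a_t}\bigl\|\mathrm{Law}(y_{t+1},x_{t+1}\mid s_t,p_t,a_t)-\tilde K(\cdot\mid x_t,a_t)\bigr\|.
\end{equation}
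In the model of \cite{SM}, $g$ is at most $g_0$ plus the corresponding errors of the private update kernels.

A \emph{prescription} is a tuple $\gamma=(\gamma_i)$ of maps $\gamma_i:\cZ_i\to\Delta(\cA_i)$. A \emph{prescription profile} $\sigma$ assigns a prescription $\sigma(c)$ to every word $c$ of common increments, and player $i$ then plays $\sigma_i(c_t)(\cdot\mid z_{i,t})$. Throughout, $1/\tau$ is an integer that is at least $M$. Let $\Sigma_\tau$ be the set of prescription profiles in which every action always has probability at least $\tau$. For $\sigma\in\Sigma_\tau$ and feasible $h_i$, the \emph{private belief} $\varphi_i^\sigma(h_i)\in\Delta(\cX)$ is the posterior of $x_t$.

\section{Approximating Equilibria Using a Truncated Model}

\subsection{Finite-Memory Representation of Private Beliefs}

Let $\ell\in\{1,2,\dots\}\cup\{\infty\}$. For $t\ge\ell$, define
\[
w(c_t)=(y_{t-\ell+1},\dots,y_t),\qquad \bg^\sigma(c_t)=(\sigma(c_{t-\ell}),\dots,\sigma(c_{t-1})).
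\]
For $t<\ell$, let $w(c_t)$ be $c_t$ marked as complete, and let $\bg^\sigma(c_t)$ list all earlier prescriptions. The pair $(w,\bg)$ is updated by a shift that appends the new increment and the prescription just used.

\begin{definition}[Forgetting coefficient]\label{def:theta}
Let $\theta_i(\ell,\tau)$ be the supremum of $\|\varphi_i^\sigma(h_i)-\varphi_i^{\sigma'}(h_i')\|$ over $\sigma,\sigma'\in\Sigma_\tau$ and feasible $h_i,h_i'$ that have the same $z_i$, the same $w$ and the same $\bg$. Let $\bar\theta_i(\ell,\tau)$ be the same supremum without the requirement on $\bg$.
\end{definition}

Assumption~5 of \cite{SM} requires the private belief, under every profile, to be within $f_i$ of a fixed function of the two windows. For $m_i=\ell$ it gives
\begin{equation}\label{eq:compare}
\theta_i(\infty,\tau)\le\theta_i(\ell,\tau)\le\bar\theta_i(\ell,\tau)\le 2f_i .
\end{equation}
Indeed, $\varphi_i^\sigma(h_i)$ is their private belief for the profile in which player $i$ plays the actions recorded in $h_i$ regardless of her information. In contrast, $\theta_i$ allows beliefs to depend strongly on recent prescriptions. The coefficient $\theta_i(\infty,\tau)$ compares only situations with the same common history and the same past prescriptions.

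For each pair $(w,z_i)$ that arises from a feasible personal history, fix one such history $h_i(w,z_i)$. The \emph{window belief} $b_i^{w,\bg}(\cdot\mid z_i)$ is the private belief at $h_i(w,z_i)$ when the most recent prescriptions along it are $\bg$ and all earlier ones are uniform. For other pairs $(w,z_i)$ it is the zero vector. By Definition~\ref{def:theta}, for all $\sigma\in\Sigma_\tau$ and all feasible $h_i$ with common history $c$ and window $z_i$,
\begin{equation}\label{eq:track}
\bigl\|\varphi_i^\sigma(h_i)-b_i^{w(c),\bg^\sigma(c)}(\cdot\mid z_i)\bigr\|\le\theta_i(\ell,\tau).
\end{equation}

\subsection{Constructing the Truncated Model}

A \emph{belief system} $b$ specifies, for each $i$ and $z_i$, a vector $b_i(\cdot\mid z_i)$. This vector is either zero or a distribution on $\{x:z_i(x)=z_i\}$. A \emph{promise} $v$ specifies numbers $v_i(z_i)\in[-R,R]$. Given $\gamma$, $b$ and next-stage promises $(v^y)_{y\in\cY}$, write $\gamma_{-i}(a_{-i}\mid x)=\prod_{j\ne i}\gamma_j(a_j\mid z_j(x))$ and define
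\begin{align}
J_i(y,x'\mid z_i,a_i)&=\sum_{x,a_{-i}}b_i(x\mid z_i)\,\gamma_{-i}(a_{-i}\mid x)\,\tilde K(y,x'\mid x,a),\notag\\
Q_i(z_i,a_i)&=\sum_{x,a_{-i}}b_i(x\mid z_i)\,\gamma_{-i}(a_{-i}\mid x)\,r_i(s,a)+\delta\sum_{y,x'}J_i(y,x'\mid z_i,a_i)\,v_i^y(z_i(x')).\label{eq:Q}
\end{align}
Note that $|Q_i|\le R$. The \emph{incentive condition} with tolerance $\eta$ is
\begin{equation}\label{eq:B}
\max_{a_i}Q_i(z_i,a_i)-2R\eta\ \le\ v_i(z_i)\ \le\ \sum_{a_i}\gamma_i(a_i\mid z_i)Q_i(z_i,a_i)+2R\eta\qquad\text{for all }i,z_i.
\end{equation}
We say that data lie on the \emph{$k$-grid} if all probabilities are multiples of $1/k$, all promises are multiples of $R/k$, and all action probabilities are at least $\tau$.

\paragraph{The model $\G_\ell$, for finite $\ell$.}
Put $k=2\ell/\tau^2$ and $\eta=2M\tau$. A \emph{node} is a tuple $q=(w,\bg,\gamma,v)$ on the $k$-grid. Its belief system is $b^{w,\bg}$, which is not rounded. A tuple of successors $(q^y)_{y\in\cY}$ is \emph{admissible} at $q$ if \eqref{eq:B} holds and the first two entries of $q^y$ are the shift of $(w,\bg)$ by $(y,\gamma)$. A node is \emph{initial for $y$} if $w$ is the complete history $(y)$.

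\paragraph{The model $\G_\infty$.}
Put $k=1/\tau$ and $\eta=(|\cX|+M)\tau$. A node is a tuple $q=(\gamma,b,v)$ on the $k$-grid. Let $P_i(y,z_i'\mid z_i,a_i)$ be the image of $J_i$ under $(y,x')\mapsto(y,z_i(x'))$, and let $b^y$ be the belief system of $q^y$. Put
\[
(P_i\otimes b_i^{\bullet})(y,x')=P_i(y,z_i(x')\mid z_i,a_i)\,b_i^y(x'\mid z_i(x')).
\]
Successors are admissible if they satisfy \eqref{eq:B} and the approximate Bayes rule
\begin{equation}\label{eq:C}
\bigl\|J_i(\cdot\mid z_i,a_i)-P_i\otimes b_i^\bullet\bigr\|\le\theta_i(\infty,\tau)+2g+2\eta\qquad\text{for all }i,z_i,a_i .
\end{equation}
A node is initial for $y$ if $b_i(\cdot\mid z_i)$ is within $\eta$ of the true posterior at every feasible stage-$0$ history $(y,z_i)$.

\begin{definition}[Solution and lifted profile]
A \emph{solution} of either model is a set $\mathcal Q$ of nodes, together with an initial node in $\mathcal Q$ for each $y$ and an admissible tuple of successors in $\mathcal Q$ for each $q\in\mathcal Q$. Its \emph{lifted profile} starts at the initial node for $y_0$, moves from $q_t$ to its successor for $y_{t+1}$, and uses the prescription of $q_t$ at stage $t$.
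\end{definition}

Each player can run this deterministic controller on her own. No communication or public randomization is needed. To find a solution, repeatedly delete nodes that have no admissible successors among the remaining nodes. No node of a solution is ever deleted, so if a solution exists the surviving nodes yield one.

\subsection{Approximation Gap due to Truncation}

Our theorems are quantitative and hold for every game. The following condition makes the bound in Theorem~\ref{thm:main} arbitrarily small.

\begin{assumption}[Forgetting along prescriptions]\label{ass}
For each $\tau$, the infimum of $g+\max_i\theta_i(\ell,\tau)$ over private lengths $m$ and finite $\ell$ is zero.
\end{assumption}

\begin{example}[Delayed sharing]\label{ex:delay}
The state moves by $T(s'\mid s,a)$ and emits a joint observation $o\sim E(\cdot\mid s)$. Let $p^+_{i,t}=(a_{i,t-1},o_{i,t})$ and $y_t=(o_{t-d},a_{t-d})$, where $d\ge1$ and entries with negative times are blank. For $m_i=d$ we have $g=0$ and $\theta_i(\infty,\tau)=0$. If all entries of $T$ are at least $\kappa>0$, then
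\[
\theta_i(\ell,\tau)\le(1-\kappa^2)^\ell\qquad(\ell\ge d).
\]
\end{example}

\begin{example}[Privately observed local states]\label{ex:local}
The state is $(s_1,\dots,s_n)$, with independent initial components. The components move independently by $T_i(s_i'\mid s_i,a)$, and each kernel may depend on the whole joint action. Actions are public, so $y_{t+1}=a_t$ and $y_0$ is blank. Player $i$ privately receives an independent observation $o_i\sim E_i(\cdot\mid s_i)$. Here $g=0$. If $o_i=s_i$ for all $i$, then $\theta_i(\infty,\tau)=0$ with $m_i=1$. For arbitrary $E_i$, suppose that all entries of each $T_i$ are at least $\kappa>0$ and that all private windows have length $m\le\ell$. Then
\[
\theta_i(\ell,\tau)\le(1-\kappa^2)^m+(n-1)(1-\kappa^2\tau^{2m})^{\lfloor\ell/m\rfloor}.
\]
\end{example}

When $\kappa>0$, both examples satisfy Assumption~\ref{ass}. In general neither has strategy-independent beliefs: take $d\ge2$ in the first, or let a player act on her observation in the second. We now state the main result. Put
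\[
D=n|\cX|+\sum_i|\cZ_i|(|\cA_i|+1).
\]

\begin{theorem}[Sequential approximation]\label{thm:main}
For every POMG and all $m$, $\tau$ and finite $\ell$, the model $\G_\ell$ has a solution. It has at most $(\ell+1)|\cY|^\ell(4\ell\tau^{-2}+1)^{(\ell+1)D}$ nodes. In the lifted profile of every solution, the sequential gap of player $i$ is at most
\begin{equation}\label{eq:main}
\frac{4\bar r}{(1-\delta)^2}\Bigl(\theta_i(\ell,\tau)+\delta g+2M\tau\Bigr).
\end{equation}
In particular, under Assumption~\ref{ass}, for every $\varepsilon>0$ there is a fully mixed $\varepsilon$-sequential equilibrium that uses only a finite public controller and finite private windows.
\end{theorem}

When beliefs are insensitive to the prescriptions, the controller can be taken to be the sliding window.

\begin{corollary}\label{cor:window}
For finite $\ell$, there is a profile in $\Sigma_\tau$ that depends only on $w(c_t)$ and the private windows, in which the sequential gap of player $i$ is at most $4\bar r(1-\delta)^{-2}(\bar\theta_i(\ell,\tau)+\delta g+M\tau)$.
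\end{corollary}

By \eqref{eq:compare}, the private-belief assumption of \cite{SM} and a small $g$ therefore already give window equilibria. The next result makes no demand on the forgetting of common information.

\begin{theorem}[Nash approximation without public forgetting]\label{thm:nash}
For every POMG and all $m$ and $\tau$, the model $\G_\infty$ has a solution. It has at most $(2/\tau+1)^D$ nodes. In the lifted profile of every solution, the Nash gap of player $i$ is at most
\[
\frac{4\bar r}{(1-\delta)^2}\Bigl(\delta\,\theta_i(\infty,\tau)+3\delta g+3(|\cX|+M)\tau\Bigr).
\]
\end{theorem}

For instance, every fixed delayed-sharing game, mixing or not, has an $\varepsilon$-Nash controller whose size is polynomial in $1/\varepsilon$ and $1/(1-\delta)$. Cutting off play would give a size exponential in $1/(1-\delta)$.

The existence claims rest on two lemmas. The first produces an equilibrium on the tree of common histories for any continuous rule of assigning beliefs. We give $\Sigma_\tau$ the product topology.

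\begin{lemma}\label{lem:tree}
For each word $c$, let $b^c[\sigma]$ be a belief system that depends continuously on $\sigma\in\Sigma_\tau$. There are $\sigma\in\Sigma_\tau$ and promises $v^c$ with the following property. If $Q^c$ is formed by \eqref{eq:Q} from $\sigma(c)$, $b^c[\sigma]$ and $(v^{cy})_y$, then for all $c,i,z_i$,
\begin{equation}\label{eq:tree}
v_i^c(z_i)=\sum_{a_i}\sigma_i(c)(a_i\mid z_i)\,Q_i^c(z_i,a_i)\ \ge\ \max_{a_i}Q_i^c(z_i,a_i)-2R\tau(|\cA_i|-1).
\end{equation}
\end{lemma}

The second lemma folds this equilibrium into a finite one.

\begin{lemma}\label{lem:fold}
The model $\G_\ell$ has a solution for every $\ell\le\infty$.
\end{lemma}

\subsection{The Strategy-Independent Case and the Limits of Truncation}

We return to the setting of \cite{SM}, with $m_i=\ell$ and no condition on the private update kernels. Their truncated game has states $w$, and the actions of player $i$ are maps $\cZ_i\to\cA_i$. Rewards and transitions are computed from $\tilde K$ and a fixed belief $\tilde\beta(\cdot\mid w)\in\Delta(\cX)$. Their Assumptions~2--5 give the following.
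\begin{itemize}
\item[(S1)] The posterior $\beta(\cdot\mid c)$ of $(s_t,p_t)$ given $c_t=c$ is the same for all profiles of strategies $\pi_i(c,p_i)$ that reach $c$.
\item[(S2)] The image of $\beta(\cdot\mid c)$ on $\cX$ is within $f$ of $\tilde\beta(\cdot\mid w(c))$.
\item[(S3)] The distance in \eqref{eq:g}, taken for the $\cY$-marginals only, is at most $g_0$.
\item[(S4)] At each feasible history, the conditional $\tilde\beta(\cdot\mid w(c),z_i)$ is defined and is within $f_i$ of the image of $\beta(\cdot\mid c,p_i)$ on $\cX$.
\end{itemize}
By (S1), the posterior $\beta(\cdot\mid c,p_i)$ defines continuation payoffs even off the path of play. The truncated game has a stationary profile that is an equilibrium from every state \cite{Fink}.

\begin{proposition}\label{prop:SM}
Under (S1)--(S4), the lift of every such equilibrium has sequential gap at most $4\bar r(1-\delta)^{-2}(f_i+\delta f+\delta g_0)$ for player $i$.
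\end{proposition}

This bound has the order of \eqref{eq:SM}, and it is no larger when $f_i\le2f$. Our last result shows that two features of Theorems~\ref{thm:main} and~\ref{thm:nash} cannot be avoided.

\begin{proposition}\label{prop:lower}
\begin{enumerate}
\item[(a)] There is a two-player game with $m_i=1$, $g=0$ and $\theta_i(\ell,\tau)\le(1-2\tau)^\ell$ that has the following property for every $\delta$. No $\bar r/4$-sequential equilibrium depends only on the time and on boundedly many recent common and private increments.
\item[(b)] For all $m\ge1$ and $\theta\in(0,1]$, there is a one-player game with $g=0$ and $\theta_1(\ell,\tau)\le\theta$ for all $\ell,\tau$, in which every prescription profile has Nash gap
\[
\frac{\bar r\,\delta^{m+1}\theta}{(1-\delta)(1-\delta+\delta\theta/2)} .
\]
\end{enumerate}
\end{proposition}

For $\theta\le1-\delta$, the gap in (b) is at least $\frac23\bar r\delta^{m+1}\theta/(1-\delta)^2$. So, for a given private window, the belief term in both theorems is optimal up to a constant factor as $\delta\to1$.

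\section{Conclusion}

Finite truncation of an infinite-horizon POMG does not require strategy-independent beliefs. Once the truncated state records recent prescriptions and promised values, forgetting gives near-optimality after every history. Three limitations remain. The truncated model is a finite self-generation problem, rather than a Markov game among the original players. Its size is exponential in the number of private windows. Finally, $\theta_i$ need not be small when several players accumulate correlated observations that are never shared, and our bounds may then be uninformative.

\section{Proofs}

\paragraph{Proof of Lemma~\ref{lem:tree}.}
Let $\Delta_\tau(\cA_i)$ be the set of mixed actions whose entries are all at least $\tau$. For fixed $\sigma$, consider the equations
\begin{equation}\label{eq:bellman}
v_i^c(z_i)=\max_{\alpha\in\Delta_\tau(\cA_i)}\sum_{a_i}\alpha(a_i)Q_i^c(z_i,a_i)\qquad\text{for all }c,i,z_i.
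\end{equation}
The right side is a $\delta$-contraction in the supremum norm, and it preserves the bound $R$. So there is a unique bounded solution $v[\sigma]$, and it lies in $[-R,R]$. Each coordinate of each iterate started from zero is continuous in $\sigma$, and the iterates converge uniformly in $\sigma$. Hence every coordinate of $v[\sigma]$, and of the associated $Q[\sigma]$, is continuous.

Let $B(\sigma)$ be the set of $\sigma'\in\Sigma_\tau$ such that each $\sigma_i'(c)(\cdot\mid z_i)$ attains the maximum in \eqref{eq:bellman} for $Q[\sigma]$. The set $\Sigma_\tau$ is a nonempty compact convex subset of a locally convex Hausdorff space. The correspondence $B$ has nonempty convex values and a closed graph. Every such correspondence has a fixed point \cite{Gl}.

A fixed point satisfies the equality in \eqref{eq:tree}. For the inequality, put mass $\tau$ on each action other than a best one, and use $|Q_i^c|\le R$. \qed

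\paragraph{Proof of Lemma~\ref{lem:fold}.}
Apply Lemma~\ref{lem:tree} with $b^c[\sigma]=b^{w(c),\bg^\sigma(c)}$, for the given $\ell\le\infty$. Each nonzero window belief is a ratio of polynomials in finitely many action probabilities, with a positive denominator. So the continuity hypothesis holds. Let $\sigma$ and $v$ be the result.

\emph{Rounding.} A distribution on $d$ points can be moved to the $k$-grid by rounding each entry up or down while keeping the sum. This moves it by at most $d/(2k)$. Zero entries stay zero. Entries that are at least $\tau$ stay at least $\tau$, because $k\tau$ is an integer.

Round every $\sigma(c)$ and $v^c$ once and for all, and mark rounded objects by a hat. For $\ell=\infty$, round $b^c[\sigma]$ as well. Assign to $c$ the node
\[
\hat q(c)=\begin{cases}\bigl(w(c),\bg^{\hat\sigma}(c),\hat\sigma(c),\hat v^c\bigr),&\ell<\infty,\\[2pt] \bigl(\hat\sigma(c),\hat b^c,\hat v^c\bigr),&\ell=\infty.\end{cases}
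\]
We claim that each belief of $\hat q(c)$ is within $e$ of the corresponding belief in $b^c[\sigma]$, for a number $e$ with $e+M\tau\le\eta$. For $\ell=\infty$ we can take $e=|\cX|\tau/2$.

For finite $\ell$, rounding multiplies each action probability by a factor in $[1-u,1+u]$, where $u=1/(k\tau)=\tau/(2\ell)$. In Bayes' formula for a window belief, the weight of each path contains at most $n\ell$ probabilities taken from $\bg$. Therefore, entrywise,
\[
b_i^{w,\hat\bg}\ \ge\ \Bigl(\frac{1-u}{1+u}\Bigr)^{n\ell}b_i^{w,\bg}\ \ge\ (1-2n\ell u)\,b_i^{w,\bg}.
\]
So we can take $e=2n\ell u=n\tau\le M\tau$. This proves the claim.

\emph{The incentive condition.} We show that $(\hat q(cy))_y$ is admissible at $\hat q(c)$. Let $\hat Q$ be formed from these nodes. The quantity that is averaged over $(x,a_{-i})$ in \eqref{eq:Q} is bounded by $R$. Hence
\[
|\hat Q_i-Q_i^c|\le 2Re+\frac Rk\sum_{j\ne i}|\cA_j|+\frac Rk .
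\]
Moreover $|\hat v_i^c-v_i^c|\le R/k$, and rounding $\sigma_i(c)$ changes an average of $\hat Q_i$ by at most $R|\cA_i|/k$. Using \eqref{eq:tree}, $1/k\le\tau$ and $M\ge2$, we obtain
\begin{align*}
\max_{a_i}\hat Q_i-\hat v_i^c&\le 2Re+R\tau\Bigl(2|\cA_i|+\sum_{j\ne i}|\cA_j|\Bigr)\le2R\eta,\\
\hat v_i^c-\sum_{a_i}\hat\sigma_i(c)\,\hat Q_i&\le 2Re+R\tau(M+2)\le 2R\eta .
\end{align*}
This is \eqref{eq:B}. For finite $\ell$, the shift condition holds by construction.

\emph{The approximate Bayes rule.} Let $\ell=\infty$ and fix $i,z_i,a_i$. If $b_i^c(\cdot\mid z_i)=0$, the left side of \eqref{eq:C} is zero. Otherwise $b_i^c(\cdot\mid z_i)=\varphi_i^\sigma(h_i)$ for some feasible $h_i$ with common history $c$ and window $z_i$. Let $J_i$, $P_i$ and $b_i^\bullet$ refer to the unrounded data. Let $L$ be the true law of $(y_{t+1},x_{t+1})$ given $(h_i,a_i)$ under $\sigma$, and let $L'$ be the corresponding law of $(y_{t+1},z_{i,t+1})$. By \eqref{eq:g}, $\|J_i-L\|\le g$ and $\|P_i-L'\|\le g$.

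A pair $(y,z_i')$ in the support of $L'$ determines a feasible extension $h_i'$ of $(h_i,a_i)$, with common history $cy$. Under $L$, the conditional law of $x_{t+1}$ given this pair is $\varphi_i^\sigma(h_i')$. By \eqref{eq:track},
\[
\|L-L'\otimes b_i^\bullet\|\le\theta_i(\infty,\tau),\qquad\text{and so}\qquad \|J_i-P_i\otimes b_i^\bullet\|\le\theta_i(\infty,\tau)+2g .
\]
Rounding moves each of $J_i$ and $P_i$ by at most $e+M\tau/2=\eta/2$. It moves each next-stage belief by at most $e\le\eta/2$. This proves \eqref{eq:C}.

\emph{Folding.} Let $\mathcal Q=\{\hat q(c):c\text{ a word}\}$, which is a finite set. For each $q\in\mathcal Q$, choose one word $c_q$ with $\hat q(c_q)=q$, and give $q$ the successors $(\hat q(c_qy))_y$. These lie in $\mathcal Q$ and are admissible.

The node $\hat q((y))$ is initial for $y$. For finite $\ell$ this is immediate. For $\ell=\infty$, a stage-$0$ personal history is determined by $(y,z_i)$, so the belief of the node is the true posterior up to the rounding error $e\le\eta$. \qed

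\paragraph{Proof of Theorem~\ref{thm:main}.}
Lemma~\ref{lem:fold} gives a solution. There are at most $(\ell+1)|\cY|^\ell$ values of $w$. The rest of a node has at most $(\ell+1)D$ coordinates, and each takes at most $2k+1$ values. This gives the count.

Let $\pi$ be the lifted profile of any solution. It belongs to $\Sigma_\tau$. By the shift condition and induction on $t$, the first two entries of $q_t$ are $w(c_t)$ and $\bg^\pi(c_t)$. Thus the node records the prescriptions that were actually used, whichever histories were merged in constructing the solution. By \eqref{eq:track}, at every feasible $h_{i,t}$ the true posterior is within $\theta_i=\theta_i(\ell,\tau)$ of the belief of $q_t$ at $z_{i,t}$.

Let $Q_i^{q}$ be formed from $q$ and its successors, and put $U_t=v_i^{q_t}(z_{i,t})$. Consider the conditional expectation of $r_i+\delta U_{t+1}$ given $(h_{i,t},a_{i,t})$. Replacing the true kernel by $\tilde K$ changes it by at most $2\delta Rg$. Then replacing the posterior by the belief of the node changes it by at most $2R\theta_i$. Hence, for every strategy of player $i$,
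\[
\Bigl|\E\bigl[r_i(s_t,a_t)+\delta U_{t+1}\bigm| h_{i,t},a_{i,t}\bigr]-Q_i^{q_t}(z_{i,t},a_{i,t})\Bigr|\le 2R(\theta_i+\delta g).
\]
Put $\rho=2R(\theta_i+\delta g+\eta)$. By \eqref{eq:B},
\begin{align*}
\E[r_i(s_t,a_t)+\delta U_{t+1}\mid h_{i,t}]&\le U_t+\rho&&\text{under every }(\pi_i',\pi_{-i}),\\
\E[r_i(s_t,a_t)+\delta U_{t+1}\mid h_{i,t}]&\ge U_t-\rho&&\text{under }\pi .
\end{align*}
All histories reached from a feasible history are feasible, and $|U_t|\le R$. Summing these inequalities with discounting, starting from any feasible $h_{i,t}$, gives
\[
V_i(\pi_i',\pi_{-i}\mid h_{i,t})\le U_t+\frac{\rho}{1-\delta},\qquad V_i(\pi\mid h_{i,t})\ge U_t-\frac\rho{1-\delta}.
\]
Subtracting proves \eqref{eq:main}. For the last claim, first choose $\tau$ small, which is possible because $M$ does not depend on $m$ or $\ell$. Then choose $m$ and $\ell$ by Assumption~\ref{ass}. \qed

\paragraph{Proof of Corollary~\ref{cor:window}.}
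In Lemma~\ref{lem:tree}, let $b^c$ be the window belief for $w(c)$ and uniform past prescriptions. Restrict $\sigma$ and $B(\sigma)$ to profiles that depend on $c$ only through $w(c)$. These form a compact convex set. For such $\sigma$, every iterate of \eqref{eq:bellman} depends on $c$ only through $w(c)$, and so does $Q^c$. The restricted correspondence therefore has nonempty values, and it has a fixed point.

By \eqref{eq:tree}, this fixed point satisfies \eqref{eq:B} with $\eta=M\tau$. Every true posterior is within $\bar\theta_i(\ell,\tau)$ of the assigned belief. The estimates in the proof of Theorem~\ref{thm:main} now apply with $\bar\theta_i$ in place of $\theta_i$. \qed

\paragraph{Proof of Theorem~\ref{thm:nash}.}
Existence follows from Lemma~\ref{lem:fold}. A node has $D$ coordinates, and each takes at most $2k+1$ values. In this model the true posterior may be far from the belief of the node, so we compare joint laws instead.

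Fix a solution, a player $i$ and a strategy $\pi_i'$. Her personal history can be identified with the record
\[
\omega_t=(y_0,z_{i,0},a_{i,0},\dots,y_t,z_{i,t}),
\]
which determines the node $q_t$. Extend $\pi_i'$ arbitrarily to records that do not come from personal histories. If $\pi_i'=\pi_i$, extend it by the prescriptions of the nodes.

Let $\mu_t$ be the true law of $(\omega_t,x_t)$. Define auxiliary measures $\lambda_t$ on records as follows. Let $\lambda_0$ be the true law of $\omega_0$. To extend a record, draw $a_i$ from $\pi_i'$ and then $(y,z_i')$ from $P_i^{q_t}(\cdot\mid z_{i,t},a_i)$. The latter has mass zero when the belief is zero, so each $\lambda_t$ has mass at most one. Put
\[
\nu_t(\omega_t,x)=\lambda_t(\omega_t)\,b_i^{q_t}(x\mid z_{i,t}).
\]

Let $\Phi$ be the Markov kernel on pairs $(\omega,x)$ that draws $a_i$ from $\pi_i'$, draws $a_{-i}$ from the prescription of the node, draws $(y,x')$ from $\tilde K$, and extends the record. Write $\kappa_i$ for the right side of \eqref{eq:C}. By \eqref{eq:g}, \eqref{eq:C} and the condition on initial nodes,
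\[
\|\mu_{t+1}-\mu_t\Phi\|\le g,\qquad\|\nu_t\Phi-\nu_{t+1}\|\le\kappa_i,\qquad\|\mu_0-\nu_0\|\le\eta .
\]
Induction gives $\|\mu_t-\nu_t\|\le\eta+t(\kappa_i+g)$.

The expected stage reward given $(\omega_t,x_t)$ is bounded by $\bar r$. Let $W(\pi_i')$ be the discounted sum of its integrals against $\nu_t$. Then
\begin{equation}\label{eq:aux}
|V_i(\pi_i',\pi_{-i})-W(\pi_i')|\le 2R\eta+\frac{2\bar r\delta(\kappa_i+g)}{(1-\delta)^2}.
\end{equation}

Let $\bar U_t$ be the integral of $v_i^{q_t}(z_{i,t})$ against $\lambda_t$. By \eqref{eq:Q}, the stage-$t$ integral of the reward, plus $\delta\bar U_{t+1}$, equals the average of $Q_i^{q_t}$ under $\lambda_t$ and $\pi_i'$. By \eqref{eq:B}, this average is at most $\bar U_t+2R\eta$. For $\pi_i'=\pi_i$ it is at least $\bar U_t-2R\eta$. Since $\bar U_0$ does not depend on the strategy, summing gives
\[
W(\pi_i')-W(\pi_i)\le \frac{4R\eta}{1-\delta}.
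\]
Apply \eqref{eq:aux} to $\pi_i'$ and to $\pi_i$. The Nash gap is then at most
\[
\frac{4\bar r}{(1-\delta)^2}\Bigl[(1-\delta)\eta+\delta\bigl(\theta_i(\infty,\tau)+3g+2\eta\bigr)+\eta\Bigr].
\]
The terms in $\eta$ sum to $(2+\delta)\eta\le3\eta$, which gives the stated bound. \qed

\paragraph{Proof of Proposition~\ref{prop:SM}.}
We first extend (S1) to a player $i$ who remembers her actions. Over any finite horizon, her strategy is a mixture of pure strategies, and a pure strategy can be written as a function of $(c,p_i)$ alone. So the joint law of $(c_t,s_t,p_t)$, restricted to $c_t=c$, is always a multiple of $\beta(\cdot\mid c)$. Letting her play the recorded actions regardless of her information shows that the posterior at $h_i$ is $\beta(\cdot\mid c,p_i)$.

Let $U(w)$ be her equilibrium value in the truncated game. Let $Q(w,z_i,a_i)$ be the expectation of $r_i+\delta U(w')$ in that game, given $z_i$ and $a_i$. Put $u(w,z_i)=\max_{a_i}Q(w,z_i,a_i)$, and put $u=0$ at windows of zero mass. She can choose an action separately for each window. Hence $U(w)$ is the mean of $u(w,\cdot)$ under $\tilde\beta(\cdot\mid w)$, and her lifted strategy $\pi_i$ uses only maximizers of $Q$ at feasible histories.

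Write $w_t=w(c_t)$ and $\Delta_t=u(w_t,z_{i,t})-U(w_t)$. By (S2), the mean of $\Delta_t$ under $\beta(\cdot\mid c_t)$ has absolute value at most $2Rf$. By (S3) and (S4), $\E[r_i+\delta U(w_{t+1})\mid h_{i,t},a_{i,t}]$ is within $\rho=2R(f_i+\delta g_0)$ of $Q$. Summing from a feasible history $h$ of stage $t$ gives
\begin{equation}\label{eq:SMsum}
V_i(\pi_i',\pi_{-i}\mid h)\le u(w_t,z_{i,t})+\sum_{j\ge1}\delta^j\,\E^{\pi_i'}[\Delta_{t+j}\mid h]+\frac\rho{1-\delta}.
\end{equation}
For $\pi_i'=\pi_i$ the reverse inequality holds, with $-\rho$ in place of $\rho$.

The individual expectations in \eqref{eq:SMsum} need not be small, but their dependence on $\pi_i'$ is. Let $\Prob$ be the law of play when everyone chooses uniformly before stage $t$ and follows $\pi$ from then on. Define $\Prob'$ in the same way, except that player $i$ switches to $\pi_i'$ if $h$ occurs. Then $\Prob(h)>0$ and
\[
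\Prob'-\Prob=\Prob(h)\bigl[\Prob'(\cdot\mid h)-\Prob(\cdot\mid h)\bigr].
\]
On the event $c_{t+j}=c$, both $\Prob'$ and $\Prob$ induce multiples of $\beta(\cdot\mid c)$ on $(s_{t+j},p_{t+j})$. So the bracket induces $\lambda(c)\beta(\cdot\mid c)$, where $\lambda(c)=\Prob'(c\mid h)-\Prob(c\mid h)$. Since $\sum_c|\lambda(c)|\le2$,
\[
\bigl|\E^{\pi_i'}[\Delta_{t+j}\mid h]-\E^{\pi_i}[\Delta_{t+j}\mid h]\bigr|\le4Rf .
\]
The sequential gap is therefore at most $(2\rho+4\delta Rf)/(1-\delta)$, as claimed. \qed

\paragraph{Proof of Proposition~\ref{prop:lower}.}
(a) Actions are $\pm1$, and the $y_t$ are independent uniform signs. The state is $(s^1,s^2)$, with
\[
s_0^i=y_0,\qquad s^i_{t+1}=a_{-i,t}\,y_{t+1},\qquad r_i=\bar r\,a_is^i .
\]
A player's private increment is her own last action, so $g=0$. For $t\ge1$, $x_t$ is a function of $(a_{t-1},y_t)$. Given $h_i$, the opponent's actions form a Markov chain whose transition matrices are her prescriptions. Each such matrix contracts distances by the factor $1-2\tau$. This gives the bound on $\theta_i$.

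Every feasible $h_i$ can be reached against every strategy of the opponent, so posteriors are always defined. A player's actions affect neither her own later rewards nor her opponent's behavior. Her gain from deviating at $h_i$ is thus at least $\bar r(|\mu|-\mu\alpha)$, where $\mu=\E[s_t^i\mid h_i]$ and $\alpha=\E[a_{i,t}\mid h_i]$.

Put $\Pi_t=y_0\cdots y_t$. We claim that $\Pi_t\alpha\ge\frac12$ at all feasible histories of both players, in every $\bar r/4$-sequential equilibrium. For $t=0$ we have $\Pi_0\mu=1$. For $t\ge1$, induction gives
\[
\Pi_t\mu=\Pi_{t-1}\E[a_{-i,t-1}\mid c_{t-1}]\ge\tfrac12 .
\]
In both cases $|\mu|(1-\Pi_t\alpha)\le\frac14$, which yields $\Pi_t\alpha\ge\frac12$. Now flip $y_0$ and leave the rest of $h_i$ unchanged. The new history is feasible and $\Pi_t$ changes sign, so $\alpha$ must change. For large $t$, no bounded window changes.

(b) Actions are $\pm1$, and the private increments $p_t^+$ are independent uniform signs. Independently for each $t$, let $u_t=p_t^+$ with probability $\theta$, and $u_t=0$ otherwise. Put $u_t=0$ for $t<0$. While play is \emph{live}, the state is $(u_{t-m},\dots,u_t)$ and the reward is $\bar r$. If $u_{t-m}=-a_t$, play moves to an absorbing state with reward $-\bar r$. The common increment says whether play is live. Clearly $g=0$.

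Survival up to stage $t$ carries information only about cells that have left the state. So two live posteriors with the same window differ only in the law of the oldest cell, and they differ by at most $\theta$. After absorption the posterior is determined by the window.

The strategy $a_t=p^+_{t-m}$ is never absorbed. Under a prescription profile, the live action at stage $t$ depends only on $t$, on $p^+_{t-m+1},\dots,p_t^+$ and on fresh randomness. Integrate out $(p_0^+,u_0)$, then $(p_1^+,u_1)$, and so on. At its turn, each pair enters only one of the remaining survival conditions, and it contributes the factor $1-\theta/2$. Play is therefore live at stage $m+j$ with probability $(1-\theta/2)^j$. The Nash gap is
\[
2\bar r\sum_{j\ge1}\delta^{m+j}\bigl[1-(1-\theta/2)^j\bigr],
\]
which equals the stated expression. \qed

\paragraph{Proof of Examples~\ref{ex:delay} and~\ref{ex:local}.}
We use a standard filtering estimate \cite{DG}, and include its proof.

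\begin{lemma}\label{lem:mix}
Let $A_1,\dots,A_L$ be nonnegative matrices with $A_j(x,x')\ge\lambda A_j(\bar x,x')$ for all $j,x,\bar x,x'$, where $0<\lambda\le1$. Suppose that their product is nonzero. For distributions $\mu$ and $\mu'$, the normalizations of $\mu A_1\cdots A_L$ and $\mu'A_1\cdots A_L$ are within $(1-\lambda^2)^L$.
\end{lemma}

\begin{proof}
Put $\psi_j=A_{j+1}\cdots A_L\mathbf 1$ and $\psi_L=\mathbf 1$. Each $\psi_j$ is nonzero and its entries are within a factor $1/\lambda$ of each other, so it is positive. The stochastic matrices
\[
N_j(x,x')=A_j(x,x')\,\psi_j(x')/\psi_{j-1}(x)
\]
satisfy $N_j(x,\cdot)\ge\lambda^2N_j(\bar x,\cdot)$. Each of them therefore contracts distances by the factor $1-\lambda^2$. The normalization of $\mu A_1\cdots A_L$ equals $\tilde\mu N_1\cdots N_L$, where $\tilde\mu(x)\propto\mu(x)\psi_0(x)$. The same holds for $\mu'$.
\end{proof}

In Example~\ref{ex:delay}, $y_{t+1}$ is a function of $(z_t,a_t)$, so $g=0$. The pair $(c_t,z_{i,t})$ determines $h_i$, so $\theta_i(\infty,\tau)=0$. Now let $\ell\ge d$. Prescriptions up to stage $t-d$ act on public data and produce public actions, so they cancel from Bayes' formula. If $w$ is complete or contains a blank, it determines $c_t$. The two posteriors in Definition~\ref{def:theta} then coincide.

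Otherwise, $w$ lists $(o_j,a_j)$ for $t-d-\ell<j\le t-d$. The posterior is obtained from some distribution of $s_{t-d-\ell+1}$ by applying $\ell$ matrices and normalizing. The first $\ell-1$ matrices are $T(s'\mid s,a_j)E(o_{j+1}\mid s')$. The last one maps $s_{t-d}$ to $x_t$. It accounts for the unshared observations and actions, and for the window $z_{i,t}$. It depends only on $z_{i,t}$ and on the last $d$ common increments and prescriptions. All $\ell$ matrices are thus determined by $(w,\bg,z_i)$. Each depends on its row only through one factor $T\in[\kappa,1]$. Lemma~\ref{lem:mix} with $\lambda=\kappa$ gives the bound.

In Example~\ref{ex:local}, $g=0$ is immediate. Given the common history, the probability of a trajectory is a product of one factor for each player. So $\varphi_i^\sigma(h_i)$ is the product of player $i$'s own filter for $s_i$ and the public filters for $(s_j,z_j)$, $j\ne i$. If $o_i=s_i$, her own filter is determined by her last observation. Hence $\theta_i(\infty,\tau)=0$.

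For general $E_i$, her own filter is determined by the two windows when $t<m$. When $t\ge m$, its last $m$ matrices are $T_i(s'\mid s,a)E_i(o_i\mid s')$, and these are determined by $(w,z_i)$. Lemma~\ref{lem:mix} gives the error $(1-\kappa^2)^m$.

The public filter of player $j$ is determined by $(w,\bg)$ when $t<\ell$. When $t\ge\ell$, its last $\ell$ matrices are determined by $(w,\bg)$. They assign the weight
\[
\gamma_j(a_j\mid z)\,T_j(s'\mid s,a)\,E_j(o'\mid s')
\]
to the move from $(s,z)$ to $s'$ and the shift of $z$ by $o'$. Group the last $m\lfloor\ell/m\rfloor$ of these matrices into blocks of $m$. Within a block the window is completely overwritten. So a given sequence of new states and observations has the same endpoint from every starting point. A change of starting point affects only the first factor $T_j$ and the $m$ action probabilities. Each block therefore satisfies Lemma~\ref{lem:mix} with $\lambda=\kappa\tau^m$. Adding the errors of the $n$ factors gives the stated bound. \qed

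\end{document}
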